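# Limits to moderate deviations for Bayes posteriors with continuous data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that i.i.d. observations have a positive continuous density on $[0,1]^d$. We ask on which scales $a_n$ the posteriors can satisfy the moderate deviation principle of Eichelsbacher and Ganesh, and prove three bounds valid for every prior. First, outside a meagre set of densities, the principle on each finite partition forces a posterior draw to put all but $O_P(a_n)$ of its mass on the observed points. Second, the principle can hold almost surely in the $\tau$-topology at every positive $\beta$-Hölder density if and only if $\liminf a_n n^{\beta/(2\beta+d)}>0$. Third, if at every such density it holds on each finite partition, and the posteriors have Hellinger rate $\varepsilon_n=o((\log n)^{-1/2})$, then $\liminf a_n(n\varepsilon_n^2)^{\beta/d}>0$. The first bound is sharp for polynomial scales. The third is sharp for polynomial scales and attainable polynomial rates when $\beta\le1$.

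Key words: moderate deviation principle, Bayes posteriors, lower bounds, $\tau$-topology, uniform boundedness, Pólya trees

## 1 Introduction

A non-parametric posterior is expected both to recover the unknown law $\mu$ as a whole and to describe the uncertainty about each probability $\mu(A)$. The first task is well understood [18], and suitable priors adapt to the smoothness of a density at exactly the minimax rate [17]. For the second, Rivoirard and Rousseau [21], Castillo and Nickl [6], Castillo and Rousseau [7] and Castillo [5] prove Bernstein–von Mises theorems under conditions which make a bias term negligible. Large deviations of Dirichlet posteriors are treated by Ganesh and O'Connell [16] and Feng [14], and parametric moderate deviations by Ermakov [12].

Eichelsbacher and Ganesh [11] proved a moderate deviation principle (MDP) for posteriors on a finite set. They extended it to general spaces, in the $\tau$-topology, for priors that are exchangeable with respect to finite projections, such as the Dirichlet prior. The extension assumes that the empirical measures converge to $\mu$ on every measurable set. Applied to the set of observed points, this forces $\mu$ to be discrete. It leaves open whether some other prior would give the same conclusion for continuous data, and whether the discreteness of Dirichlet samples is essential. In this paper we answer both questions.

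Let $S=[0,1]^d$, and let $M_1(S)$ and $M(S)$ be the Borel probability measures and finite signed measures on $S$. They carry the $\tau$-topology and the $\sigma$-algebra generated by the maps $\nu\mapsto\nu(A)$. Let $\mathcal C$ be the set of strictly positive continuous probability densities on $S$, with the supremum metric. It is a Baire space. For $\beta>0$ put $\mathcal H^\beta=\mathcal C\cap C^\beta$, where $C^\beta$ consists of the functions whose derivatives of order $\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-\lceil\beta\rceil+1$. The corresponding minimax rate is
$$\rho_n=n^{-\beta/(2\beta+d)}.$$

The observations $X_1,X_2,\dots$ are i.i.d. with density $f\in\mathcal C$, law $\mu=\mu_f$ and empirical measures $L_n$. A *procedure* is a sequence of Markov kernels $\pi^n$ from $S^n$ to $M_1(S)$. Any version of the posteriors of any prior is a procedure, even if the prior depends on $n$ or on the data. We write $\nu_n$ for a draw from $\pi^n$, $E^n$ for expectation with the data fixed, and $\mathbb P_f$ for the joint law of the data and the draws.

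A *scale* is a positive sequence with $a_n\to0$ and $na_n^2\to\infty$. In the notation of [11], $a_n=b_n/n$. Put $\eta_n=(\nu_n-\mu)/a_n$. For fixed data, $\eta_n$ satisfies the large deviation principle (LDP) with rate function $I$ if, for all measurable $B$,
$$-\inf_{B^\circ}I\le\liminf_n\frac{\log\pi^n(\eta_n\in B)}{na_n^2}\le\limsup_n\frac{\log\pi^n(\eta_n\in B)}{na_n^2}\le-\inf_{\bar B}I .$$
The rate functions considered here are the Fisher information and its projection on a finite Borel partition $P$,
$$I(\nu)=\frac12\int\Big(\frac{d\nu}{d\mu}\Big)^2d\mu,\qquad I_P(\nu)=\frac12\sum_{A\in P}\frac{\nu(A)^2}{\mu(A)}.$$
Both are set to $+\infty$ unless $\nu(S)=0$ and $\nu\ll\mu$ on the relevant $\sigma$-algebra.

**Definition:** The *full MDP* holds at $f$ if, for almost every data sequence, $\eta_n$ satisfies the LDP on $M(S)$ with rate function $I$. The *projected MDP* holds at $f$ if, for each $P$, the vectors $(\eta_n(A))_{A\in P}$ satisfy the LDP with rate function $I_P$ for almost every data sequence.

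In the second notion the exceptional null set may depend on $P$. Either notion implies that, under $\mathbb P_f$,
$$\nu_n(A)-\mu(A)=o_P(a_n)\quad\text{for each fixed Borel set }A. \tag{1}$$

We shall use [11, Theorem 1], which reads as follows. On a finite sample space, the LDP with the Fisher information holds if $\mu$ charges every point, the prior has a Lebesgue density bounded away from zero and infinity near $\mu$, and $L_n-\mu=o(a_n)$. In particular, the Dirichlet prior with Lebesgue base measure satisfies the projected MDP at every $f\in\mathcal C$ when $na_n^2/\log\log n\to\infty$.

Theorem 1 below is a converse. At all densities outside a meagre set, the projected MDP forces $\nu_n$ to put mass $1-O_P(a_n)$ on the sample. Thus, on any prescribed scale, however slowly it decreases, the projected MDP fails at a generic continuous density for every prior on densities.

Smoothness changes the picture. Theorem 2 shows that the full MDP can hold throughout $\mathcal H^\beta$ exactly when $a_n$ is at least of order $\rho_n$. One prior achieves this for all $\beta$, including the boundary scale. Below $\rho_n$ the projected MDP remains possible, but Theorem 3 shows that it slows the convergence of the posterior as a density estimate.

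The closest lower bounds we know concern the white noise model. Bickel and Ritov [3], see also [20], showed that an estimator cannot have both the minimax rate and the rate $n^{-1/2}$ for all bounded linear functionals. Derumigny and Schmidt-Hieber [10] determined the trade-off between worst-case integrated bias and variance, and Theorem 3 has the same exponent as their result. Hypothesis (1), however, concerns one set and one density at a time, and provides neither moments nor uniformity. We recover uniformity from a boundedness principle for random probability measures, Lemma 2.

Throughout, $\langle\nu,g\rangle=\int g\,d\nu$, while $\|g\|_2$ and $\operatorname{Var}g$ refer to $\mu$. Positive constants $c,C$ do not depend on $n$. The Hellinger distance is given by $h^2(\nu,\mu)=\int(\sqrt{d\nu}-\sqrt{d\mu})^2$. The identity $p-q=2\sqrt q(\sqrt p-\sqrt q)+(\sqrt p-\sqrt q)^2$ gives
$$|\langle\nu-\mu,g\rangle|\le2\|g\|_2\,h(\nu,\mu)+\|g\|_\infty h^2(\nu,\mu). \tag{2}$$
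Let $\nu$ have the Dirichlet law $\mathrm{DP}(m\bar\nu)$, where $\bar\nu\in M_1(S)$. If $|u|\le1/2$ and $\langle\bar\nu,u\rangle=0$, the Cifarelli–Regazzini identity [8] yields
$$Ee^{m\langle\nu,u\rangle}\le E(1-\langle\nu,u\rangle)^{-m}=e^{-m\langle\bar\nu,\log(1-u)\rangle}\le e^{m\langle\bar\nu,u^2\rangle}. \tag{3}$$

## 2 The continuous case

Let $U_n=\nu_n(S\setminus\{X_1,\dots,X_n\})$ be the mass that a draw places off the sample.

**Theorem 1** *(a) For every procedure and every scale there is a meagre set $\mathcal N\subset\mathcal C$ with the following property. If $f\notin\mathcal N$ and the projected MDP, or merely (1), holds at $f$, then $U_n=O_P(a_n)$ under $\mathbb P_f$.*

*(b) Let $a_n=n^{-\gamma}$ with $0<\gamma<1/2$. There is a mixture of Dirichlet priors such that, at every $f\in\mathcal C$, the projected MDP holds and $U_n/a_n\to1$ in probability.*

The use of Baire category to describe typical posterior behaviour goes back to Freedman [15]. The two lemmas needed here are proved at the end of the section.

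**Proof:** (a) For $k,M\in\mathbb N$, let $F_{k,M}$ be the set of $f\in\mathcal C$ such that
$$\mathbb P_f\big(|\nu_n(A)-\mu_f(A)|>Ma_n\big)\le1/k\quad\text{for all $n$ and all Borel }A. \tag{4}$$
These inequalities make sense for any density. They are preserved under $L^1$ limits, since for fixed $n$ the laws of the sample then converge in total variation. Hence the sets $F_{k,M}$ are closed, and the union $\mathcal N$ of their boundaries is meagre.

Let $f\notin\mathcal N$ satisfy (1), and fix $k$. By Lemma 2, $f$ belongs to some $F_{k,M}$, and therefore to its interior. So there is $r\in(0,1/4]$ such that (4) holds for $f(1+rg)$ whenever $g$ is continuous, $|g|\le2$ and $\langle\mu,g\rangle=0$. By $L^1$ approximation, it also holds for all Borel $g$ with $|g|\le1$ and $\langle\mu,g\rangle=0$.

Fix $n$ and divide $S$ into $K$ equal dyadic cubes $Q$. Split each cube into two parts of equal $\mu$-measure. Let $s_Q$ equal $1$ on one part, $-1$ on the other, and $0$ off $Q$. Take independent uniform signs $\sigma_Q$, put $g=\sum_Q\sigma_Qs_Q$, and draw the sample from $f(1+rg)$. The mean of $g$ under this density is $r$. Applying (4) to $A=\{g=1\}$ and averaging over the signs, we get
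$$\mathbb P\big(\langle\nu_n,g\rangle<r-2Ma_n\big)\le1/k. \tag{5}$$

Let $\mathcal E_K$ be the event that the observations lie in distinct cubes, and let $O_K$ be the union of the occupied cubes. On $\mathcal E_K$, the averaged density of the sample is exactly $\prod_lf(X_l)$. Given such a sample and $\nu_n$, the signs are independent, with mean $\pm r$ in occupied cubes and mean $0$ elsewhere. The conditional mean of $\langle\nu_n,g\rangle$ is therefore at most $r\nu_n(O_K)$.

By Lemma 1(a), $\langle\nu_n,g\rangle\le r\nu_n(O_K)$ with conditional probability at least $1/16$. Comparing with (5),
$$\mathbb P_f\big(\mathcal E_K,\ \nu_n(S\setminus O_K)>2Ma_n/r\big)\le16/k .$$
As $K\to\infty$, the sets $O_K$ decrease to the sample and $\mathbb P_f(\mathcal E_K)\to1$. Thus $\mathbb P_f(U_n>2Ma_n/r)\le16/k$. Since $M$ and $r$ do not depend on $n$, this proves (a).

(b) Let $\theta>0$ have density proportional to $\exp(-(1-\gamma)\theta^{1/(1-\gamma)})$. Independently, draw $p$ from a distribution on a countable dense subset of $\mathcal C$ which charges every element. Given $\theta$ and $p$, use the prior $\mathrm{DP}(\theta\mu_p)$.

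The observations are almost surely distinct. On distinct samples their marginal density given $(\theta,p)$ is $\prod_{l\le n}p(X_l)\prod_{l=1}^{n-1}\theta/(\theta+l)$. So $\theta$ and $p$ are independent a posteriori, and $p$ has the posterior of the model in which the data are i.i.d. with density $p$. Given $\theta$, $p$ and the data,
$$\nu_n=V\nu'+(1-V)\nu'',$$
where $V\sim\mathrm{Beta}(\theta,n)$, $\nu'\sim\mathrm{DP}(\theta\mu_p)$ and $\nu''\sim\mathrm{DP}(nL_n)$ are independent. In particular $U_n=V$.

Call a sequence of events negligible if their posterior probabilities are eventually at most $e^{-cna_n}$ for some $c>0$. The posterior density of $t=\theta/(na_n)$ is proportional to
$$t^{n-1}\exp\big(-n(1-\gamma)t^{1/(1-\gamma)}\big)\prod_{l=1}^{n-1}(1+\theta/l)^{-1}.$$
The product is at most $1$, and is $e^{-o(n)}$ uniformly for bounded $t$. The concave function $\log t-(1-\gamma)t^{1/(1-\gamma)}$ has its unique maximum at $1$. So $\{|t-1|>\delta\}$ is negligible for every $\delta>0$. Writing $V$ as a ratio of gamma variables and using Chernoff's bound, we find that $\{|V/a_n-1|>\delta\}$ is negligible too. This proves the claim about $U_n$.

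Fix a Borel set $A$. Schwartz's theorem [23, 18] states that, if the prior charges every Kullback–Leibler neighbourhood of $f$, then any set which can be tested against $f$ with exponentially small errors has, almost surely, exponentially small posterior probability. Using a test based on $L_n(A)$, we see that $\{|\mu_p(A)-\mu(A)|>\delta\}$ is almost surely negligible. By (3), so are $\{|\nu'(A)-\mu_p(A)|>\delta\}$ and $\{|\nu''(A)-\mu(A)|>\delta\}$. As
$$\nu_n(A)-\nu''(A)=V\big(\nu'(A)-\nu''(A)\big),$$
the event $\{|\nu_n(A)-\nu''(A)|>\delta a_n\}$ is negligible. Since $na_n/(na_n^2)\to\infty$, exponential equivalence [9, Theorem 4.2.13] reduces the projected MDP to the same statement for $\nu''$.

Almost surely, $\nu''$ gives no mass to the $\mu$-null sets of a given partition. On the remaining sets it is Dirichlet with parameters $nL_n(A)$. For large $n$ this is the posterior of the uniform prior after deleting the first observation in each set. So [11, Theorem 1] applies, its hypothesis on the data following from the law of the iterated logarithm. ∎

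Part (b) of the next lemma is an elementary relative of Feige's inequality [13]. What matters is that its constant does not depend on $L$.

**Lemma 1** *(a) If $EZ=0$ and $EZ^4\le4(EZ^2)^2<\infty$, then $\mathbb P(Z\le0)\ge1/16$. This applies to every centred linear combination of independent signs with means in $[-1/2,1/2]$.*

*(b) Let $L\ge2$ be an integer, let $w_i\ge0$ be finitely many weights, and let $\xi_i$ be independent Bernoulli variables with mean $1/L$. Then $\mathbb P(\sum w_i\xi_i\le L^{-1}\sum w_i)\ge1/64$.*

**Proof:** (a) We may assume $EZ^2=1$. Hölder's inequality gives $E|Z|\ge1/2$, so $1/4\le EZ^-\le\mathbb P(Z<0)^{1/2}$. A sign with mean $m\in[-1/2,1/2]$ has kurtosis $(1+3m^2)/(1-m^2)<3$. Hence linear combinations of such independent signs have kurtosis at most $3$.

(b) Arrange $w_1\ge w_2\ge\cdots$, adding zeros if necessary, and put $Z=\sum_{i>L}w_i(\xi_i-1/L)$. With probability at least $1/4$, and independently of $Z$, we have $\xi_1=\dots=\xi_L=0$. In that case $\sum_iw_i(\xi_i-1/L)\le Z-w_L$. If $EZ^2\le w_L^2$, Cantelli's inequality gives $\mathbb P(Z\le w_L)\ge1/2$. Otherwise $EZ^4\le3(EZ^2)^2+w_L^2EZ^2\le4(EZ^2)^2$, and (a) applies. ∎

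**Lemma 2** *Let $\mu\in M_1(S)$ be atomless, let $\nu_n$ be random probability measures, and put $\eta_n=(\nu_n-\mu)/a_n$ with $a_n>0$. If $\eta_n(A)\to0$ in probability for every Borel set $A$, then*
$$\lim_{M\to\infty}\ \sup_n\ \sup_A\ \mathbb P(|\eta_n(A)|>M)=0 .$$

For deterministic measures this follows from Nikodym's boundedness theorem. For general random signed measures it is false: consider $n(\delta_Y-\delta_{Y+1/(2n)})$ with $Y$ uniform on $[0,1/2]$. The proof begins with the category argument of Saks [22], and then exploits positivity by a random thinning.

**Proof:** Fix $t>0$ and put $m=\mu+\sum_n2^{-n}E\nu_n$. The Borel sets modulo $m$-null sets form a complete space under the metric $m(A\triangle B)$. This space is covered by the closed sets
$$\{A:\ \mathbb P(|\eta_n(A)|>1)\le t\text{ for all }n\ge N\},\qquad N\in\mathbb N.$$
One of them contains a closed ball, with centre $A_0$ and radius $\delta>0$, say. Since $\eta_n(B)=\eta_n(A_0\cup B)-\eta_n(A_0\setminus B)$,
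$$\mathbb P(|\eta_n(B)|>2)\le2t\quad\text{if }n\ge N\text{ and }m(B)\le\delta. \tag{6}$$

Choose an integer $L\ge\max(2,2/(\delta t))$. Given $n\ge N$ and any $A$, split $A$ into finitely many pieces of $\mu$-measure at most $ta_n^2$. Retain each piece with probability $1/L$, independently of the others and of $\nu_n$, and let $B$ be the union of the retained pieces. The inequalities of Markov and Chebyshev give
$$\mathbb P(m(B)>\delta)\le t,\qquad\mathbb P\big(\mu(B)<\mu(A)/L-a_n\big)\le t .$$
Together with (6), this shows that $\nu_n(B)<\mu(A)/L-3a_n$ has probability at most $4t$. By Lemma 1(b), its conditional probability given $\nu_n$ is at least $1/64$ whenever $\eta_n(A)<-3L$. Hence $\mathbb P(\eta_n(A)<-3L)\le256t$.

Replacing $A$ by its complement bounds the other tail. For the finitely many $n<N$ we use $|\eta_n(A)|\le1/a_n$. ∎

## 3 The smooth case: the $\tau$-topology

**Theorem 2** *(a) Let $\beta>0$ and let $a_n$ be a scale with $\liminf a_n/\rho_n=0$. For every procedure there is $f\in\mathcal H^\beta$ such that, for almost every data sequence, $\eta_n$ fails to satisfy the LDP on $M(S)$ with rate function $I$.*

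*(b) There is a prior, depending only on $d$, for which the full MDP holds for every $\beta>0$, at every $f\in\mathcal H^\beta$, and on every scale with $\liminf a_n/\rho_n>0$.*

For the lower bounds we use a random density of a kind familiar from work on rates at individual parameters [4, 1]. Fix a non-zero smooth function $\psi$, compactly supported in $(0,1)^d$, with $|\psi|\le1$ and $\int\psi=0$. Put $c_0=\int|\psi|$. For a cube $Q$, let $\psi_Q$ be the copy of $\psi$ supported in $Q$, with the same height. Take increasing integers $n_i$, $d$-th powers $K_i$ and numbers $r_i>0$ such that
$$K_i\to\infty,\qquad\sum_ir_iK_i^{\beta/d}\le\frac14,\qquad\frac{n_ir_i^2}{K_i}\to0. \tag{7}$$
At stage $i$, divide $S$ into $K_i$ equal cubes $Q$. With independent uniform signs $\sigma_{i,Q}$, put
$$f=1+\sum_ir_i\sum_Q\sigma_{i,Q}\psi_Q. \tag{8}$$
The $i$-th term has $C^\beta$ norm at most $Cr_iK_i^{\beta/d}$. So $f\in\mathcal H^\beta$ and $3/4\le f\le5/4$. Let $\mathbb P$ be the law obtained by drawing the signs and then using $\mathbb P_f$.

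We drop the index $i$ and take limits as $i\to\infty$. Let $f_0$ be $f$ without its $i$-th term. Let $\mathcal G$ be generated by $X_1,\dots,X_n$ and the signs of the other stages. The likelihood factorises over the cubes. Therefore, given $\mathcal G$, or given $\mathcal G$ and $\nu_n$, the signs $\sigma_Q$ are independent with means
$$m_Q=\tanh\Big(\sum_{l\le n}\operatorname{artanh}\frac{r\psi_Q(X_l)}{f_0(X_l)}\Big).$$
Given all the signs, the summands are i.i.d. and bounded by $Cr$, with second moment at most $Cr^2/K$. Their mean is $O(r^2/K)$, because $\int\psi_Q=0$. By (7), a second moment bound and Bernstein's inequality,
$$\frac1K\sum_Qm_Q^2=O_P\Big(\frac{nr^2}K\Big)=o_P(1),\qquad\max_Q|m_Q|=O_P\Big(r\sqrt{\frac{n\log K}K}+r\log K\Big). \tag{9}$$

For a sign vector $\sigma$ put $A_\sigma=\bigcup_Q\{\sigma_Q\psi_Q>0\}$. Let $\mathcal A$ be the countable family of all such sets, for all $K$. Let $t_n(A)$ be the smallest median of $\nu_n(A)$ given the data, and put
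$$e_n=\sup_{A\in\mathcal A}|t_n(A)-\mu(A)| .$$

For the constructions, bisect $S$ repeatedly, cycling through the coordinates. This gives $2^j$ *cells* at level $j\ge0$, of volume $2^{-j}$ and diameter at most $C2^{-j/d}$. A *step function* is a function constant on the cells of some level. For fixed data put
$$\Lambda_n(u)=\frac1{na_n^2}\log E^n\exp\big(na_n\langle\nu_n-\mu,u\rangle\big).$$
Lemma 4 below derives the LDP on a partition from two properties. The first is
$$\Lambda_n(u)\to\tfrac12\operatorname{Var}u\quad\text{for every step function }u. \tag{10}$$
The second is that, for the bounded functions $u$ specified there and a constant $C$ independent of $u$,
$$\limsup_n\Lambda_n(u)\le C\|u\|_2\quad\text{if }\|u\|_2\le1/4. \tag{11}$$

**Proof of Theorem 2:** (a) Suppose the LDP holds for a given data sequence. Since $I(\nu)\ge\nu(A)^2/2$, we have $\eta_n(A)\to0$ in $\pi^n$-probability for every $A$. Lemma 2, applied with these data fixed, gives $e_n=O(a_n)$. By Lemma 3, there is $f\in\mathcal H^\beta$ for which this happens only on a null set.

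(b) *The prior.* For $R\in\mathbb N$, let $B(\beta,R)$ consist of the functions whose $C^{\beta'}$ norms are at most $R$ for all $0<\beta'\le\beta$. These sets decrease in $\beta$, and their union over $R$ is $C^\beta$. By the Kolmogorov–Tikhomirov theorem [19], a subset of $B(\beta,R)$ which is $2^{-k}$-separated in supremum norm has at most $\exp(C_{\beta,R}2^{kd/\beta})$ points.

For $R,k,m\in\mathbb N$, form the union of those $B(\beta,R)$ which contain no $2^{-k}$-separated set of more than $e^m$ points. Choose a maximal $2^{-k}$-separated subset of this union. Because the sets are nested, it has at most $e^m$ points. Give each of them weight proportional to $e^{-R-k-3m}$. This defines a probability distribution $w$ on a countable set of functions, with $\sum_\varphi\sqrt{w(\varphi)}<\infty$.

Enumerate the cells as $D_1,D_2,\dots$. The prior $\pi$ is the law of the density
$$p\propto\exp\Big(\varphi+\sum_{k\ge1}4^{-k}\xi_k1_{D_k}\Big),$$
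where $\varphi\sim w$, the $\xi_k$ have density $e^{-|x|}/2$, and all are independent.

*Contraction.* Fix $f\in\mathcal H^\beta$, and write $\rho=\rho_n$ and $h=h(\nu_n,\mu)$. We claim that, almost surely, for all large $n$,
$$E^ne^{nh^2/2}\le e^{Cn\rho^2}. \tag{12}$$
The argument follows Barron and Cover [2] and Walker [24].

Partition the parameters into blocks according to $\varphi$ and the integers $z_k$ nearest to $\xi_k/(2^{k+1}\rho)$. Almost surely only finitely many $z_k$ are non-zero, so countably many blocks suffice. We have $\pi(z_k=0)=1-e^{-2^k\rho}$ and $\pi(z_k=z)\le e^{-2^k\rho|z|}$. Hence
$$\sum_B\sqrt{\pi(B)}\le C\prod_k\Big(1+\frac2{e^{2^{k-1}\rho}-1}\Big)\le e^{C\log^2n},\qquad\pi(\text{all }z_k=0)\ge e^{-C\log^2n}.$$

Since $\rho^{-d/\beta}=n\rho^2$, some $\varphi$ satisfies $\|\varphi-\log f\|_\infty\le\rho$ and $w(\varphi)\ge e^{-Cn\rho^2}$. Let $B_0$ be the block with this $\varphi$ and all $z_k=0$. Then $\pi(B_0)\ge e^{-Cn\rho^2}$. On $B_0$ we have $|\log(p/f)|\le4\rho$, and so $\int f\log(f/p)\le C\rho^2$.

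Put $\ell_n=\prod_{l\le n}(p/f)(X_l)$, and let $Y$ be the prior average of $\log(p/f)$ over $B_0$. The inequalities of Jensen and Hoeffding give
$$\int\ell_n\,d\pi\ge\pi(B_0)\exp\sum_{l\le n}Y(X_l)\ge e^{-Cn\rho^2},$$
except with probability $e^{-cn\rho^2}$.

All densities in a block $B$, and all their mixtures, lie within a factor $e^{\pm2\rho}$ of one density. These mixtures thus form a set of Hellinger diameter at most $4\rho$. Let $h_B$ be its distance from $f$. The ratio $\int_B\ell_{l+1}\,d\pi/\int_B\ell_l\,d\pi$ equals $(q/f)(X_{l+1})$, where $q$ is such a mixture determined by $X_1,\dots,X_l$. The conditional mean of its square root is at most $1-h_B^2/2$. Consequently
$$\mathbb E_f\Big(\int e^{nh^2(\mu_p,\mu)/2}\ell_n\,d\pi\Big)^{1/2}\le\sum_B\sqrt{\pi(B)}\,e^{n(h_B+4\rho)^2/4-nh_B^2/2}\le e^{8n\rho^2+C\log^2n}.$$
Markov's inequality and the Borel–Cantelli lemma now give (12).

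Fix a data sequence for which (12) holds and $L_n(D)-\mu(D)=o(\rho_n)$ for every cell $D$. Almost every sequence qualifies, and no further null set will be removed. Write $a=a_n$, so that $\rho=O(a)$.

*Verification of (10).* We use exponential tilting, as in [21, 7]. Let $u$ be a step function, centred so that $\langle\mu,u\rangle=0$. Shifting finitely many $\xi_k$ by $O(a)$ turns $p$ into $pe^{-au}/\int pe^{-au}$. It changes the prior by a factor $e^{O(a)}$, uniformly. This change of variables in $\int\ell_n\,d\pi$ gives
$$E^n\langle\nu_n,e^{-au}\rangle^{-n}=\exp\big(na\langle L_n,u\rangle+O(a)\big)=e^{o(na^2)} .$$
Taylor expansion gives, uniformly in $\nu_n$,
$$-n\log\langle\nu_n,e^{-au}\rangle=na\langle\nu_n,u\rangle-\tfrac12na^2\operatorname{Var}u+O\big(na^2(h+a)\big).$$
By (12), the event $\{h>\delta\}$ has posterior probability at most $e^{-cn}$. Both $\langle\nu_n,e^{-au}\rangle^{-n}$ and $e^{na\langle\nu_n,u\rangle}$ are at most $e^{O(na)}$, so this event contributes at most $e^{-cn/2}$ to either expectation. Therefore $\limsup|\Lambda_n(u)-\frac12\operatorname{Var}u|\le C\delta$ for every $\delta>0$, which is (10).

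*Verification of (11).* For any bounded Borel $u$, inequality (2) gives
$$na|\langle\nu_n-\mu,u\rangle|\le\|u\|_2\,na^2+\big(\|u\|_2+a\|u\|_\infty\big)nh^2 .$$
If $\|u\|_2\le1/4$, the coefficient of $nh^2$ is eventually below $1/2$. Then Jensen's inequality and (12) imply (11).

*Conclusion.* By Lemma 4, the LDP holds on every partition for our fixed data. The usual projective limit argument [9, Section 4.6] finishes the proof, as follows. The lower bound holds because open cylinders form a base of the topology and $I_P\le I$. For the upper bound, let $F$ be closed and $0\le L<\inf_FI$. The set $\{I\le L\}$ is weakly compact in $L^2(\mu)$, hence $\tau$-compact. So it lies in a finite union of open cylinders disjoint from $F$. This union is a cylinder over a single partition $P$. Outside it $I_P>L$, since $I_P(\nu)$ is the minimum of $I$ over the measures agreeing with $\nu$ on $P$. The upper bound for $P$ now gives the one for $F$. ∎

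The next lemma is, in substance, the classical lower bound at an individual density [4, 1]. We need it for estimates $t_n(A)$ that are not additive in $A$.

**Lemma 3** *Let $\delta_n>0$ satisfy $\liminf\delta_n/\rho_n=0$. For every procedure there are $f\in\mathcal H^\beta$ and a subsequence along which $e_n/\delta_n\to\infty$, $\mathbb P_f$-almost surely.*

**Proof:** Choose $n=n_i$ with $\delta_n\le4^{-i}\rho_n$. Let $K$ be the least $d$-th power not below $n\rho_n^2$, and put $r=2^{-i-2}K^{-\beta/d}$. Then (7) holds, and $r/\delta_n\to\infty$.

Let $\mu^\sigma$ have density $f_0+r\sum_Q\sigma_Q\psi_Q$. Choose a $\mathcal G$-measurable sign vector $\hat\sigma$ minimising $\max_{\sigma'}|t_n(A_{\sigma'})-\mu^{\hat\sigma}(A_{\sigma'})|$. If it differs from the true vector $\sigma$ in $H$ places, then
$$2e_n\ge\mu^\sigma(A_\sigma)-\mu^{\hat\sigma}(A_\sigma)=c_0rH/K .$$
Given $\mathcal G$, $H$ is a sum of $K$ independent indicators with means at least $(1-|m_Q|)/2$. By (9), $\mathbb P(H\ge K/4)\to1$. So $e_n/\delta_n\to\infty$ in $\mathbb P$-probability, and almost surely along a further subsequence. By Fubini's theorem, almost every density (8) has the required property. ∎

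**Lemma 4** *Fix the data and a partition $P$. For a function $g$, let $g_j$ be its $\mu$-conditional expectation given the cells of level $j$. Suppose that (10) holds. Suppose also that, for each rational linear combination $g$ of the indicators of the sets in $P$, (11) holds for all multiples $u$ of the functions $g-g_j$. Then $(\eta_n(A))_{A\in P}$ satisfies the LDP with rate function $I_P$.*

**Proof:** By convexity, for $0<t<1$,
$$\Lambda_n(g)\le(1-t)\Lambda_n\Big(\frac{g_j}{1-t}\Big)+t\Lambda_n\Big(\frac{g-g_j}t\Big),$$
$$\Lambda_n\big((1-t)g_j\big)\le(1-t)\Lambda_n(g)+t\Lambda_n\Big(\frac{(1-t)(g_j-g)}t\Big).$$
Let $n\to\infty$, then $j\to\infty$, then $t\to0$. Since $\|g-g_j\|_2\to0$, we get $\Lambda_n(g)\to\frac12\operatorname{Var}g$. Convexity extends this to real coefficients. The limit is finite and differentiable, and its convex dual is $I_P$. The Gärtner–Ellis theorem [9, Theorem 2.3.6] gives the LDP. ∎

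## 4 The smooth case: finite projections

On scales below $\rho_n$, Theorem 2 leaves only the projected MDP available throughout $\mathcal H^\beta$. The Dirichlet prior has it, but its draws are singular to $\mu$. We now determine how close to $\mu$ the draws can be.

**Definition:** A procedure has *Hellinger rate* $\varepsilon_n$ on $\mathcal H^\beta$ if $h(\nu_n,\mu_f)=O_P(\varepsilon_n)$ under $\mathbb P_f$ for each $f\in\mathcal H^\beta$. No uniformity in $f$ is required.

**Theorem 3** *(a) Let $\beta>0$, and let $\varepsilon_n>0$ satisfy $\varepsilon_n^2\log n\to0$. Suppose that a procedure has Hellinger rate $\varepsilon_n$ on $\mathcal H^\beta$, and that the projected MDP, or merely (1), holds at every $f\in\mathcal H^\beta$. Then $\liminf\varepsilon_n/\rho_n>0$ and*
$$\liminf_{n\to\infty}a_n(n\varepsilon_n^2)^{\beta/d}>0. \tag{13}$$

*(b) Let $0<\beta\le1$ and $\varepsilon_n=n^{-\lambda}$ with $0<\lambda\le\beta/(2\beta+d)$. There is a Pólya tree prior with Hellinger rate $\varepsilon_n$ on $\mathcal H^\beta$ which satisfies the projected MDP at every $f\in\mathcal H^\beta$, on every scale for which (13) holds and $a_n\sqrt n/\log^2n\to\infty$.*

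Thus, for $\beta\le1$, $\lambda>0$ and $0<\gamma<1/2$, the rate $n^{-\lambda}$ and the scale $n^{-\gamma}$ are compatible on $\mathcal H^\beta$ if and only if
$$\lambda\le\frac\beta{2\beta+d}\qquad\text{and}\qquad\gamma\le\frac\beta d\,(1-2\lambda).$$
For $\beta>1$, Theorem 2(b) and (12) show that (13) is attained at $\varepsilon_n=\rho_n$. We do not prove that it is attained at slower rates in that case.

Part (a) also restricts Bernstein–von Mises theorems. Suppose $\sqrt n(\nu_n(A)-\mu_f(A))$ is tight under $\mathbb P_f$ for each $A$ and each $f\in\mathcal H^\beta$. Then (1) holds on every scale, and (13) forces any Hellinger rate $\varepsilon_n=o((\log n)^{-1/2})$ to satisfy $\varepsilon_n\ge cn^{d/(4\beta)-1/2}$. For Lipschitz densities on an interval this is $n^{-1/4}$, against the minimax rate $n^{-1/3}$. For $\beta\le d/2$, no polynomial Hellinger rate is possible.

**Proof:** (a) We have $|\nu(A)-\mu(A)|\le h(\nu,\mu)$. So, by Markov's inequality, the posterior medians satisfy $e_n=O_P(\varepsilon_n)$ at every $f\in\mathcal H^\beta$. Lemma 3 gives $\varepsilon_n\ge c\rho_n$.

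Suppose (13) fails. Choose large increasing $n=n_i$ with $a_n(n\varepsilon_n^2)^{\beta/d}\le c_12^{-i}$. Let $K$ be the least $d$-th power not below $i^3n\varepsilon_n^2$, and put $r=ia_n$. The series in (7) is at most $1/4$ if $c_1$ is small enough. Since $(n\varepsilon_n^2)^{\beta/d}\ge c/\rho_n$, we have $a_n\le C\rho_n\le C\varepsilon_n$ along this sequence. Hence $nr^2/K\le C/i$, and (7) holds. Also $\log K=O(\log n)$. We use the random density (8).

Put $s_Q=\operatorname{sign}\psi_Q$ and
$$z_Q=\langle\nu_n-\mu_{f_0},s_Q\rangle=\langle\nu_n-\mu_f,s_Q\rangle+c_0r\sigma_Q/K .$$
For any sign vector $\sigma'$ we have $\sum_Q\sigma'_Qs_Q=1_{A_{\sigma'}}-1_{A_{-\sigma'}}$. Apply Lemma 2 under $\mathbb P_f$, for each fixed $f$, and then average over $f$ by dominated convergence. As $r/a_n\to\infty$, we obtain
$$\sum_Q\sigma'_Qz_Q=\frac{c_0r}K\sum_Q\sigma'_Q\sigma_Q+o_P(r). \tag{14}$$
This holds both for $\sigma'=\sigma$ and for a fresh vector $\sigma'$ of independent uniform signs.

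In the second case the right side of (14) is $o_P(r)$. By the Paley–Zygmund inequality, the modulus of the left side is at least $\frac12(\sum z_Q^2)^{1/2}$ with conditional probability at least $3/16$. Therefore $\sum z_Q^2=o_P(r^2)$.

The $z_Q$ are determined by $\mathcal G$ and $\nu_n$. Conditioning on these, Chebyshev's inequality gives $\sum(\sigma_Q-m_Q)z_Q=o_P(r)$. Taking $\sigma'=\sigma$ in (14), we get $\sum m_Qz_Q=c_0r+o_P(r)$. Since $K^{-1}\sum|m_Q|=o_P(1)$, the function $G=\sum_Qm_Qs_Q$ satisfies
$$\langle\nu_n-\mu_f,G\rangle=c_0r+o_P(r).$$

On the other hand, $h(\nu_n,\mu_f)=O_P(\varepsilon_n)$ under $\mathbb P$, again by dominated convergence. So (2) and (9) give
$$\langle\nu_n-\mu_f,G\rangle=r\,O_P\Big(\varepsilon_n\sqrt{\frac nK}+\varepsilon_n^2\sqrt{\frac{n\log n}K}+\varepsilon_n^2\log n\Big)=o_P(r).$$
This contradiction proves (a).

(b) Put $\kappa=2\lambda/(1-2\lambda)$, $\alpha_j=2^{j\kappa}$ and $s=\beta/d\le1$. Below, $D$ is a cell of level $j$, with halves $D0$ and $D1$, and $N_D=nL_n(D)$. Under the prior, the ratios $V_D=\nu(D0)/\nu(D)$ are independent $\mathrm{Beta}(\alpha_j,\alpha_j)$ variables. Since $\sum1/\alpha_j<\infty$, the draws are absolutely continuous. A posteriori the $V_D$ are independent $\mathrm{Beta}(\alpha_j+N_{D0},\alpha_j+N_{D1})$ variables. See [18, Chapter 3] for these facts.

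Let $v_D=E^nV_D$ and $\bar\nu=E^n\nu_n$, so that $\bar\nu$ has splitting ratios $v_D$. Put $p_D=\mu(D0)/\mu(D)$, $M_D=2\alpha_j+N_D$ and $Y_D=N_{D0}-p_DN_D$. Then
$$v_D-p_D=\frac{\alpha_j(1-2p_D)+Y_D}{M_D},\qquad|1-2p_D|\le C2^{-js}, \tag{15}$$
and $p_D$ is bounded away from $0$ and $1$.

Let $J$ be the least integer with $2^J\ge n\varepsilon_n^2$, and put $T_j=\alpha_j+n2^{-j}$. Both $\alpha_J$ and $n2^{-J}$ are of order $n^{2\lambda}$. Our assumptions give $2^{-Js}\le\varepsilon_n$ and $2^{-Js}=O(a_n)$. Since $0<s<1+\kappa$,
$$\sum_j\frac1{T_j}\le C\varepsilon_n^2,\qquad\frac{\alpha_j}{T_j}2^{-js}\le C2^{-Js}2^{-c|j-J|}. \tag{16}$$

*The counts.* Let $\mathcal E_n$ be the event that $|N_D-n\mu(D)|\le\sqrt{n2^{-j}}\log n$ for all cells of level $j\le J+1$. By Bernstein's inequality and the Borel–Cantelli lemma, $\mathcal E_n$ almost surely holds for all large $n$. On this event,
$$|2v_D-1|=\frac{|N_{D0}-N_{D1}|}{M_D}\le\begin{cases}C\big(2^{-js}+\sqrt{2^j/n}\,\log n\big),&j\le J,\\ Cn2^{-J}/\alpha_j,&j>J.\end{cases}$$
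The sum of these bounds over $j$ is bounded in $n$. Multiplying the splitting ratios, we obtain on $\mathcal E_n$, for large $n$ and all cells,
$$\bar\nu\le C\mu,\qquad M_D\ge cT_j\ge c'n\bar\nu(D). \tag{17}$$

*The Hellinger rate.* Bound $h^2$ by the relative entropy of $\nu_n$ with respect to $\mu$, and use the chain rule along the tree. This gives $h^2\le C\sum_D\nu_n(D)(V_D-p_D)^2$, and therefore
$$E^nh^2\le C\sum_D\bar\nu(D)\big(M_D^{-1}+(v_D-p_D)^2\big).$$
We have $\mathbb E_fY_D^2\le Cn2^{-j}$. So (15)–(17) give
$$\mathbb E_f\big[1_{\mathcal E_n}E^nh^2\big]\le C\sum_j\Big(\frac1{T_j}+\frac{\alpha_j^2}{T_j^2}2^{-2js}\Big)\le C\varepsilon_n^2 .$$

*The posterior mean.* Fix a bounded Borel function $g$, and let $\Delta_D$ be the difference of its $\mu$-averages over $D0$ and $D1$. Telescoping the martingale $g_j$, we have
$$\langle\bar\nu-\mu,g\rangle=\sum_D\bar\nu(D)(v_D-p_D)\Delta_D .$$
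Insert (15). The sum of $2^{-j}|\Delta_D|$ over level $j$ is at most $C\|g_{j+1}-g_j\|_2$, which tends to zero. By (16) and (17), the terms containing $1-2p_D$ therefore contribute $o(2^{-Js})=o(a_n)$.

The remaining contribution of level $j$ is $W_j=\sum_Dw_DY_D$, where $w_D=\bar\nu(D)\Delta_D/M_D$. Condition on the level-$j$ cells containing the observations. This fixes the $w_D$, and makes $W_j$ a sum of $n$ independent centred terms bounded by $\max_D|w_D|$. On $\mathcal E_n$ this maximum is at most $C/n$. Hoeffding's inequality gives
$$\mathbb P_f\big(|W_j|>n^{-1/2}\log n,\ \max_D|w_D|\le C/n\big)\le2e^{-c\log^2n}.$$
We use this for $j\le2\log_2n$. For larger $j$ we use the bound $|W_j|\le Cn2^{-j}$, valid on $\mathcal E_n$. By the Borel–Cantelli lemma, $\sum_jW_j=O(n^{-1/2}\log^2n)$ almost surely. Hence, for each fixed $g$,
$$\langle\bar\nu-\mu,g\rangle=o(a_n)\quad\text{almost surely}. \tag{18}$$

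*The fluctuations.* We compare the posterior with $\mathrm{DP}(m\bar\nu)$, where $m=c'n$. Under that law the splitting ratios are again independent beta variables with means $v_D$. Their parameter sums are $m\bar\nu(D)$, which is at most $M_D$ by (17).

The ratio of the posterior density of $V_D$ to its Dirichlet counterpart is proportional to $(x^{v_D}(1-x)^{1-v_D})^{M_D-m\bar\nu(D)}$. This is unimodal, so the posterior density is the larger one on an interval and the smaller one outside it. As the means agree, the posterior law of $V_D$ is smaller in the convex order.

For a step function $u$, the quantity $\langle\nu,u\rangle$ is affine in each splitting ratio. Replacing the ratios one at a time and using (3), we get
$$E^ne^{m\langle\nu_n-\bar\nu,u\rangle}\le e^{m\langle\bar\nu,u^2\rangle}\quad\text{if }|u|\le1/4 .$$
Bounded convergence extends this to Borel $u$. Apply it to $a_nu/c'$. For every bounded $u$ and all large $n$, we obtain
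$$\Lambda_n(u)\le\langle\bar\nu-\mu,u\rangle/a_n+C\|u\|_2^2. \tag{19}$$

*Conclusion.* Given $P$, apply (18) to the indicators of its sets and of all cells. Then, almost surely, (19) gives (11) for all the functions required in Lemma 4.

The masses of the cells at any fixed level have a positive continuous prior density on the open simplex, and their posterior depends only on the counts at that level. So [11, Theorem 1], together with the law of the iterated logarithm, gives their LDP almost surely. For a step function $u$, (19) shows that $\limsup\Lambda_n(2u)<\infty$. Varadhan's lemma [9, Theorem 4.3.1] then gives (10), and Lemma 4 completes the proof. ∎
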